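# Identifying Temporally Causal Latent Processes without Differentiating the Mixing Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The aim of this paper is an elementary proof that time-delayed latent causal processes can be recovered from their nonlinear mixtures. Yao et al. (2022a) stated this for nonparametric processes with nonstationary noise, and for linear processes with generalized Laplacian noise. Existing proofs of the first result differentiate the unknown change of latent coordinates twice. The proof of the second uses the Mazur–Ulam theorem and the identifiability of linear state-space models. We derive both results from one identity for a log-likelihood ratio at the four corners of a rectangle, using only one-variable calculus. The argument covers continuous nonsmooth mixtures, which the original statements admit but their proofs do not treat. An example shows that continuity, which the original proof uses tacitly, cannot be dropped.

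## 1 Introduction and Related Work

Causal representation learning asks when the hidden variables behind a set of measurements are determined by the distribution of those measurements. Under nonlinear mixing, independence alone does not determine them (Hyvärinen & Pajunen, 1999). Nonlinear Independent Component Analysis (ICA) restores uniqueness through nonstationarity, temporal dependence, or other side information (Hyvärinen & Morioka, 2016; 2017; Hyvärinen et al., 2019; Klindt et al., 2020). In the LEAP framework, Yao et al. (2022a) extended these results to latent processes that influence one another with a time delay.

Their main theorem, on nonparametric processes, is proved by the cross-derivative argument of Generalized Contrastive Learning (GCL; Hyvärinen et al., 2019). The shortest version we know for temporal data is that of TDRL (Yao et al., 2022b), and the recent unified treatment of Yi et al. (2026) arrives at the same equations. One changes variables in the density, differentiates twice by the chain rule, eliminates the Jacobian determinant, and solves for the derivatives of the indeterminacy between the true and learned latents. This requires a twice differentiable indeterminacy with nonsingular Jacobian. The theorem, however, only asks the mixing to be differentiable almost everywhere, and the synthetic LEAP experiments use LeakyReLU mixtures.

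In this paper, we evaluate likelihood ratios at four points instead. This removes the Jacobian, the chain rule, and every derivative of the learned model. What remains is the mean value theorem, one invertible matrix, and a counting argument. The same four points give the parametric theorem in a few lines.

The closest work is GCL, whose linear system appears here in a finite-difference form. Appendix A.4 compares the proofs and credits the other borrowed ideas.

## 2 Identifiability Theory

### 2.1 Identifiability Property

Latent vectors $\mathbf z_t\in\mathbb R^n$ with history $\mathbf z_{\rm Hx}=(\mathbf z_{t-1},\dots,\mathbf z_{t-L})$ generate the data in an observed regime $\mathbf u$:

$$
\mathbf x_t=g(\mathbf z_t),\qquad z_{it}=f_i(\mathbf z_{\rm Hx},\epsilon_{it}),\qquad \epsilon_{it}\sim p_{\epsilon_i\mid\mathbf u}. \tag{1}
$$

Each $f_i$ may use any subset of the history as its parents. A learned model $(\hat g,\hat f,\hat p_\epsilon)$ has the same form. In each regime, its noise terms are independent of one another and of the past. We do not assume that its transitions have densities.

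**Definition 1 (Componentwise Identifiability).** A learned model is *observationally equivalent* to the true one if both give the observed sequence the same law in every regime. The latent processes are *identifiable* if this forces $\hat g=g\circ T\circ\pi$, with $\pi$ a permutation of the coordinates and $T$ componentwise and invertible.

**Table 1:** Attributes of the proofs. Here $h=g^{-1}\circ\hat g$ is the indeterminacy.

| Proof | No Jacobian | Nonsmooth $h$ | No external identifiability theorem |
|---|:-:|:-:|:-:|
| GCL, LEAP (Theorem 1), TDRL | ✗ | ✗ | ✓ |
| LEAP (Theorem 2) | ✗ | ✗ | ✗ |
| This paper (both theorems) | ✓ | ✓ | ✓ |

### 2.2 The Conditions

Two regularity conventions, both implicit in the proofs of Yao et al. (2022a), hold throughout.

- **(R1)** The maps $g$ and $\hat g$ are injective with the same image, and $h=g^{-1}\circ\hat g$ is a homeomorphism of $\mathbb R^n$.
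- **(R2)** In every regime, the true transition densities are positive and the history has full support.

The original proof uses more than (R1): it takes $h^{-1}$ to be twice differentiable with a continuous, invertible Jacobian. With no continuity at all, the printed statement is false (Appendix A.2). The proofs of the following theorems are in Appendix A.3.

**Theorem 1 (Nonparametric Processes).** *Consider model (1) with continuous $f_i$, and suppose:*

1. *(Nonstationary Noise) The noise distributions may depend on $\mathbf u$ arbitrarily.*
2. *(Independent Noise) In each regime, the $\epsilon_{it}$ are independent of one another and of the past.*
3. *(Sufficient Variability) The log-densities $q_i(z_{it}\mid\mathbf z_{\rm Hx},\mathbf u)$ have first and second derivatives $q_i',q_i''$ in $z_{it}$. Put*
$$
\mathbf w(\mathbf z_t,\mathbf u)=(q_1',\dots,q_n',q_1'',\dots,q_n'').
$$
*For each $\mathbf z_t\in\mathbb R^n$, there are a history and regimes $\mathbf u_0,\dots,\mathbf u_{2n}$ for which the vectors $\mathbf w(\mathbf z_t,\mathbf u_j)-\mathbf w(\mathbf z_t,\mathbf u_{j-1})$, $1\le j\le 2n$, are linearly independent.*

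*Then the latent processes are identifiable.*

**Theorem 2 (Parametric Processes).** *Consider model (1) with one regime and*
$$
\mathbf z_t=\sum_{\tau=1}^L\mathbf B_\tau\mathbf z_{t-\tau}+\boldsymbol\epsilon_t,
$$
*and suppose:*

1. *(Generalized Laplacian Noise) The $\epsilon_{it}$ are independent of one another and of the past, with densities proportional to $\exp(-\lambda_i|\epsilon|^{\alpha_i})$, where $\lambda_i>0$ and $0<\alpha_i<2$.*
2. *(Nonsingular State Transitions) Some $\mathbf B_\tau$ is invertible.*

*Then the latent processes are identifiable.*

## 3 The Rectangle Argument

Call two vectors $\mathbf v,\tilde{\mathbf v}$ *disjoint* if their entrywise product $\mathbf v\odot\tilde{\mathbf v}$ is zero. A point $\mathbf b$ and two disjoint vectors span a *rectangle* in the learned latent space. We record the true latent values at its corners by

$$
\mathbf a=h(\mathbf b),\quad \mathbf a+\mathbf d=h(\mathbf b+\mathbf v),\quad \mathbf a+\tilde{\mathbf d}=h(\mathbf b+\tilde{\mathbf v}),\quad \mathbf a+\mathbf r=h(\mathbf b+\mathbf v+\tilde{\mathbf v}). \tag{2}
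$$

The learned components are conditionally independent. As a result, every log-ratio $\ell$ of two true transition densities satisfies

$$
\ell(\mathbf a+\mathbf r)-\ell(\mathbf a+\mathbf d)-\ell(\mathbf a+\tilde{\mathbf d})+\ell(\mathbf a)=0. \tag{3}
$$

To see how this is used, suppose the log-ratios span the functions $z_i$ and $z_i^2$ up to constants. This happens for Gaussian transitions with sufficiently varied means and variances. Then (3) gives $r_i=d_i+\tilde d_i$ and $r_i^2=d_i^2+\tilde d_i^2$, that is,

$$
\mathbf r=\mathbf d+\tilde{\mathbf d},\qquad \mathbf d\odot\tilde{\mathbf d}=\mathbf 0. \tag{4}
$$

So different learned coordinates move disjoint sets of true coordinates. There are $n$ of each, so every learned coordinate moves exactly one. In general, sufficient variability makes the log-ratios span these quadratics to second order. We show that this already forces (4) to hold exactly on small rectangles.

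## 4 Conclusion and Future Work

Both identifiability theorems of LEAP follow from the four-point identity (3), without differentiating the mixing functions. The argument shares the main limitation of the original theory, in that it excludes instantaneous causal relations. With such relations, (3) survives only for some pairs of directions. It would be useful to know how much those rectangles still identify.

## Appendix A: Identifiability Theory

### A.1 Notation and Terminology

A *context* $c=(\mathbf z_{\rm Hx},\mathbf u)$ is a history together with a regime, and $p_c$ is the true density of $\mathbf z_t$ in that context. Learned coordinates are written $\mathbf y$, so that $\mathbf z=h(\mathbf y)$. The $k$-th unit vector is $\mathbf e_k$. The vectors $\mathbf a,\mathbf d,\tilde{\mathbf d},\mathbf r$ are always those of (2).

### A.2 Discussion of the Assumed Conditions

**Transitions.** Yao et al. (2022a) ask for three derivatives of $f_i$, where we need only continuity. The two derivatives of $q_i$ are needed to state sufficient variability, and the second need not be continuous. The original condition does not quantify over the history. We take its weakest reading, in which one history for each $\mathbf z_t$ suffices.

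**Supports.** Positivity in (R2) says that the $q_i$ are finite. It implies that the history has full support once $L$ transitions have occurred. The common image in (R1) is what makes $h$ a well-defined bijection, as in the original proof.

**Continuity.** Condition (R1) holds whenever $g$ and $\hat g$ are homeomorphisms onto the observation space, such as invertible LeakyReLU networks. It cannot be replaced by "injective and differentiable almost everywhere", as the following example shows. The example is not used in the proofs.

Let $\rho$ be a smooth positive density on $\mathbb R$ that is constant on $[-10,10]$. Take $\mathbf z_0\sim\rho\otimes\rho$ and
$$
z_{1t}=\sin z_{2,t-1}+\epsilon_{1t},\qquad z_{2t}=\sin z_{1,t-1}+\epsilon_{2t}.
$$
Use five regimes, with noise densities proportional to $\rho(\epsilon_1)\rho(\epsilon_2)e^{\psi}$ for
$$
\psi=0,\ \cos\epsilon_1,\ \sin\epsilon_1,\ \cos\epsilon_2,\ \sin\epsilon_2.
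$$
After reordering columns, the differences of $\mathbf w$ from the first regime form a block-diagonal matrix with blocks
$$
\begin{pmatrix}-\sin\epsilon_i&-\cos\epsilon_i\\ \cos\epsilon_i&-\sin\epsilon_i\end{pmatrix}
$$
of determinant 1. Consecutive differences have the same span, so sufficient variability holds everywhere.

Let $\sigma$ exchange the squares $(0,1)^2$ and $(0,1)^2+(2\pi,0)$ by translation and fix all other points. This bijection is differentiable almost everywhere. It preserves Lebesgue measure and both coordinates modulo $2\pi$. When $\mathbf z_t$ lies in either square, both noise values lie in $[-10,10]$.

Hence applying $\sigma$ at every time preserves the law of the process in each regime. So $g=\mathrm{id}$ and $\hat g=\sigma$, with the same transitions and noise, are observationally equivalent. Yet $\sigma_1(\mathbf y)$ equals $y_1+2\pi$ on $(0,1)^2$ and $y_1$ on $(0,1)\times(1,2)$. It is not a function of one coordinate, even almost everywhere.

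### A.3 Proof of Identifiability Theory

#### A.3.1 Preliminaries

**Lemma 1 (Four-Point Identity).** *In the setting of either theorem, let $\ell=\log p_c-\log p_{c'}$ for any two contexts. Then (3) holds for every rectangle.*

*Proof.* Let $\mu_c$ be the law of $h^{-1}(f(\mathbf z_{\rm Hx},\boldsymbol\epsilon_t))$ in context $c$. By observational equivalence, the sequence $h^{-1}(\mathbf z_t)=\hat g^{-1}(\mathbf x_t)$ has the law of the learned latent process. Its history carries the same information as $\mathbf z_{\rm Hx}$. So in each regime, $\mu_c$ is a product measure for almost every history. These histories are dense by (R2), the map $h^{-1}\circ f$ is continuous, and weak limits of product measures are product measures. Thus every $\mu_c$ is a product measure.

Draw two independent points $\mathbf y,\tilde{\mathbf y}$ from a product measure. Exchanging any fixed set of coordinates between them leaves their joint law unchanged. The density of $\mu_c\otimes\mu_c$ with respect to $\mu_{c'}\otimes\mu_{c'}$, namely
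$$
\exp\big[\ell(h(\mathbf y))+\ell(h(\tilde{\mathbf y}))\big],
$$
is therefore invariant under the exchange almost everywhere. It is continuous and $\mu_{c'}$ has full support, so it is invariant everywhere.

Take $\mathbf y=\mathbf b$ and $\tilde{\mathbf y}=\mathbf b+\mathbf v+\tilde{\mathbf v}$, and exchange the coordinates where $\mathbf v$ is nonzero. The pair becomes $(\mathbf b+\mathbf v,\ \mathbf b+\tilde{\mathbf v})$, which gives (3). ∎

**Lemma 2 (Counting).** *Suppose each $\mathbf b$ has a $\delta>0$ such that (4) holds for all disjoint $\mathbf v,\tilde{\mathbf v}\in(-\delta,\delta)^n$. Then $h=T\circ\pi$ as in Definition 1.*

*Proof.* Fix $\mathbf b$ and put $D(\mathbf v)=h(\mathbf b+\mathbf v)-h(\mathbf b)$. Let
$$
I_k=\{i: D_i(s\mathbf e_k)\neq0\text{ for some }|s|<\delta\}.
$$
These $n$ subsets of $\{1,\dots,n\}$ are nonempty because $h$ is injective, and pairwise disjoint by (4). So they are singletons. Also by (4), $D(\mathbf v)=\sum_kD(v_k\mathbf e_k)$. Hence, on the cube $\mathbf b+(-\delta,\delta)^n$, each $h_i$ is a function of $y_{\pi(i)}$ alone, for some permutation $\pi$. These functions are injective because $h$ is.

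Overlapping cubes must therefore have the same $\pi$. Since $\mathbb R^n$ is connected, one $\pi$ serves everywhere. On each hyperplane $\{y_{\pi(i)}=s\}$, the function $h_i$ is locally constant, so it equals a constant $T_i(s)$. Each $T_i$ is bijective because $h$ is. ∎

#### A.3.2 Proof of Theorem 1

**Step 1.** Let $\varphi:\mathbb R\to\mathbb R$ be twice differentiable. We claim that, as $(d,\tilde d,r)\to0$,

$$
\varphi(r)-\varphi(d)-\varphi(\tilde d)+\varphi(0)=\big(\varphi'(0)+o(1)\big)(r-d-\tilde d)+\big(\varphi''(0)+o(1)\big)\,d\tilde d. \tag{5}
$$

By symmetry, assume $|d|\le|\tilde d|$. The mean value theorem, applied to $\varphi$ and to $s\mapsto\varphi(s+\tilde d)-\varphi(s)$, gives

$$
\begin{aligned}
\varphi(r)-\varphi(d+\tilde d)&=\varphi'(\xi)\,(r-d-\tilde d),\\
\varphi(d+\tilde d)-\varphi(d)-\varphi(\tilde d)+\varphi(0)&=\big[\varphi'(\theta+\tilde d)-\varphi'(\theta)\big]\,d,
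\end{aligned}
$$

with $\xi\to0$ and $|\theta|\le|d|\le|\tilde d|$. Since $\varphi'(s)=\varphi'(0)+\varphi''(0)s+o(s)$, the bracket equals $(\varphi''(0)+o(1))\tilde d$. Adding the two lines proves (5).

**Step 2.** Fix $\mathbf b$. Take the history and regimes that sufficient variability provides at $\mathbf a=h(\mathbf b)$. Let $\mathbf W$ be the invertible matrix with rows $\mathbf w(\mathbf a,\mathbf u_j)-\mathbf w(\mathbf a,\mathbf u_{j-1})$. By independent noise, the corresponding log-ratios are sums of functions of one variable:
$$
\ell_j(\mathbf z)=\sum_{i=1}^n\big[q_i(z_i\mid\mathbf z_{\rm Hx},\mathbf u_j)-q_i(z_i\mid\mathbf z_{\rm Hx},\mathbf u_{j-1})\big],\qquad 1\le j\le 2n.
$$

Let the disjoint vectors $\mathbf v,\tilde{\mathbf v}$ tend to zero. Then $\mathbf d,\tilde{\mathbf d},\mathbf r\to\mathbf 0$ because $h$ is continuous. Write (3) for each $\ell_j$, and apply (5) to its $i$-th summand, centered at $a_i$. The resulting $2n$ equations are

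$$
\big(\mathbf W+o(1)\big)\begin{pmatrix}\mathbf r-\mathbf d-\tilde{\mathbf d}\\ \mathbf d\odot\tilde{\mathbf d}\end{pmatrix}=\mathbf 0. \tag{6}
$$

For all sufficiently small $\mathbf v,\tilde{\mathbf v}$, the matrix is invertible, so the vector is zero. This is (4), and Lemma 2 gives $\hat g=g\circ h=g\circ T\circ\pi$. ∎

#### A.3.3 Proof of Theorem 2

Fix a rectangle and an index $i$, and write $\alpha=\alpha_i$. Because some $\mathbf B_\tau$ is invertible, the conditional mean $\sum_\tau\mathbf B_\tau\mathbf z_{t-\tau}$ takes every value in $\mathbb R^n$. Contexts with means $\mathbf a$ and $\mathbf a+s\mathbf e_i$ have log-ratio
$$
\ell(\mathbf z)=\lambda_i\big(|z_i-a_i-s|^\alpha-|z_i-a_i|^\alpha\big).
$$
By (3), there is a constant $C$ such that
$$
|s|^\alpha+|s-r_i|^\alpha=|s-d_i|^\alpha+|s-\tilde d_i|^\alpha+C\qquad\text{for all }s\in\mathbb R.
$$
Since $0<\alpha<2$, the left side fails to be twice differentiable exactly on $\{0,r_i\}$, and the right side exactly on $\{d_i,\tilde d_i\}$. These sets are therefore equal, so $d_i\tilde d_i=0$ and $r_i=d_i+\tilde d_i$. This is (4), and Lemma 2 completes the proof. ∎

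### A.4 Comparisons with Existing Theories

**GCL, LEAP and TDRL.** Sufficient variability, the inversion of $\mathbf W$, and the use of connectedness to fix the permutation all come from GCL. Comparing regimes through likelihood ratios goes back at least to Hyvärinen & Morioka (2016). In the cross-derivative proofs, the unknowns are $\partial_k\partial_lh_i$ and $\partial_kh_i\,\partial_lh_i$, and they are produced by the second-order chain rule. In (6), the unknowns are increments of $h$, which always exist. The new observation is that the errors in (5) multiply these unknowns, so the system stays homogeneous and no limit has to be taken.

In the smooth setting of those proofs, even Step 1 is unnecessary. Since $\mathbf W$ is invertible, some linear combination $\ell$ of the $\ell_j$ satisfies $\ell(\mathbf a+\mathbf s)=\ell(\mathbf a)+s_i^2+o(|\mathbf s|^2)$. For $k\ne l$, identity (3) with sides $\delta\mathbf e_k$ and $\delta\mathbf e_l$ then reads
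$$
2\delta^2\,\partial_kh_i(\mathbf b)\,\partial_lh_i(\mathbf b)=o(\delta^2).
$$
So the product vanishes, which is the conclusion of the whole cross-derivative computation. Working at a critical point to remove second derivatives of the mixing is a device also used by Montagna (2025).

**SlowVAE and LEAP (Theorem 2).** Following SlowVAE (Klindt et al., 2020), the original proof argues that $h$ is an isometry. It then applies the Mazur–Ulam theorem and the identifiability theorem of Zhang & Hyvärinen (2011). Its calculation uses one exponent and the same transition matrices in both models. Appendix A.3.3 needs neither theorem, allows unequal exponents, and allows nonlinear learned transitions. Manring & Huang (2026) also match the singularities of Laplace-like densities, for independent sources under real analytic mixing.

**Finite differences and nonsmooth mixing.** Finite differences are a classical tool in the Darmois–Skitovich theory of linear mixtures (Kagan et al., 1973). Lyu & Fu (2022) use them to approximate the cross-derivatives of smooth maps in a finite-sample analysis of GCL. The second mean value estimate in Step 1 is the one from the textbook proof that mixed partial derivatives commute. Kivva et al. (2022) treat piecewise affine mixing by a different method, for Gaussian mixture priors.
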